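# The Exact Price of a Lipschitz Adversarial Generator in Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Image reconstruction networks can be trained against an auxiliary network that generates perturbations of the measurements. Raj, Bresler and Li proposed this scheme on the premise that a good generator returns the worst perturbation of each measurement. A generator is Lipschitz, however, so its attacks on nearby measurements constrain one another. We ask how much of the worst-case error can escape all generators with Lipschitz constant $L$. For $m$ measurements and $L\ge1$, the worst possible factor decreases to exactly $1+(1+1/L)^m$ as the generator's budget grows. For every budget larger than the attacker's, we determine its logarithm up to absolute constants. A Lipschitz constant of order $m$ is therefore necessary and sufficient for a constant-factor guarantee, and extra budget cannot replace it. On suitable signal distributions, every near-minimizer of the training objective suffers the same exponential loss. Refitting the generator on sub-batches of size $b$ lowers the required Lipschitz constant to $\min(m,\log b)$, which is tight up to a factor $\log\log b$.

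## 1 Introduction

Small, deliberately chosen perturbations can ruin the output of a deep network. This holds for networks that recover an image $x\in\mathbb R^n$ from compressive measurements
$$y=Ax,\qquad A\in\mathbb R^{m\times n},\quad m<n,$$
as Antun et al. (2020) showed. The standard defense is adversarial training (Madry et al., 2018), which solves an expensive maximization for every sample.

Raj, Bresler and Li (2020) consider two cheaper adversaries. One applies a common perturbation to all samples, and they solve the resulting problem for linear reconstruction. The other, which they recommend, is a generator network $G(y)$, as used for classification by Wang and Yu (2019). They train against the generator but evaluate against the per-sample worst case. Their analysis does not compare these two adversaries.

Existing theory mostly describes conditions under which the difference disappears. Bose et al. (2020) prove a minimax theorem when the generator ranges over all measurable maps. Sinha et al. (2018) obtain a regular attack map when the loss is smooth and the penalized inner problem is strongly concave. Closest to our question, Haldar and Song (2023) show that an attack defined through a gradient flow is piecewise Hölder and can be approximated by networks. For generative models, Tanielian et al. (2020) and Salmona et al. (2022) use Gaussian isoperimetry to show that a Lipschitz map must leave mass between separated targets. That obstruction is also behind our lower bounds. We know of no earlier result that identifies the Lipschitz constant an adversarial generator needs in order to control the worst-case error.

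In this paper, we identify it, assuming only that the reconstruction map is continuous and the signal has finite variance. Our lower bound is a volume argument that does not depend on the perturbation budget. The matching upper bound builds a generator from shrunken Voronoi cells at a scale adapted to the data. We then study the minimizers of the training objective, the optimal generator loss, and the effect of splitting mini-batches.

Several tools are borrowed. Random partitions are a standard route to Lipschitz maps (Lee and Naor, 2005). Our Voronoi map is the Yosida regularization of a monotone operator (see Minty, 1962). We select the scale by the energy-increment method familiar from regularity lemmas.

## 2 Proposed Framework

### 2.1 Robustness Metric

Fix any $A$ of rank $m<n$, and assume $\mathbb E\|x\|^2<\infty$. All norms are Euclidean. A *network* is any continuous $f:\mathbb R^m\to\mathbb R^n$. The robustness metric of Raj et al. is
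$$\rho(f,\epsilon)=\mathbb E\,\Delta(x,\epsilon),\qquad \Delta(x,\epsilon)=\max_{\|\delta\|\le\epsilon}\|f(Ax+\delta)-x\|^2 .$$
Write $\rho^*(\epsilon)=\inf_f\rho(f,\epsilon)$.

### 2.2 Adversarial Training

Let $\mathcal G(L,r)$ be the set of $L$-Lipschitz maps $G:\mathbb R^m\to\mathbb R^m$ with $\|G(y)\|\le r$ everywhere. The error found by the best such generator is
$$\rho_L(f,r)=\sup_{G\in\mathcal G(L,r)}\mathbb E\|f(y+G(y))-x\|^2\le\rho(f,r).$$
The common perturbation is the case $L=0$. We give the generator a budget $K\ge1$ times that of the attacker. The training objective, in its norm-constrained form, is
$$\mathcal J(f)=\rho(f,0)+\lambda\,\rho_L(f,K\epsilon),\qquad\lambda>0 .$$
Since a minimizer need not exist, call $f$ *trained* if $\mathcal J(f)\le\big(1+\frac1{20(1+\lambda)}\big)\inf\mathcal J$.

### 2.3 Problem Formulation

Does a small generator loss imply robustness? Let $\Gamma(L,K)$ be the least constant such that
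$$\rho(f,\epsilon)\le\Gamma(L,K)\,\rho_L(f,K\epsilon) \tag{1}$$
for all signal distributions, networks $f$ and radii $\epsilon>0$. Set $\Gamma=\infty$ if there is none.

Lower bounds on $\Gamma$ apply to every generator architecture with Lipschitz constant at most $L$, whatever its size or training. Upper bounds concern the full class $\mathcal G(L,K\epsilon)$.

### 2.4 Training Strategy

The algorithm of Raj et al. also splits each mini-batch and updates the generator separately on each part. We model an exact refit on $b$ independent samples by
$$\rho_{L,b}(f,r)=\mathbb E\sup_{G\in\mathcal G(L,r)}\frac1b\sum_{i=1}^b\|f(y_i+G(y_i))-x_i\|^2 .$$
For $L=0$ this is the objective of shared adversarial training (Mummadi et al., 2019). Define $\Gamma_b(L,K)$ by (1) with $\rho_{L,b}$ in place of $\rho_L$. Since $\rho_{L,b}\ge\rho_L$, we have $\Gamma_b\le\Gamma$.

## 3 Theoretical Analysis

For $L\ge1$ and $K>1$, put
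$$X=\frac{K}{(K-1)L}.$$

**Theorem 1.**

*(a) If $L<1$, then $\Gamma(L,K)=\infty$ for every $K$. If $L\ge1$, then $\Gamma(L,K)$ is nonincreasing in $K$ and*
$$\lim_{K\to\infty}\Gamma(L,K)=1+\Big(1+\frac1L\Big)^m .$$

*(b) If $L\ge1$ and $K>1$, then*
$$1+(1+X/2)^{(m-2)/2}\ \le\ \Gamma(L,K)\ \le\ 2(1+4X)^m,$$
*where the lower bound is asserted for $m\ge3$.*

*Proof.* See Appendices A.1–A.3.

A one-dimensional example explains the constant. Suppose that $y$ is uniform on a long interval and $f$ errs only near the points of a fine grid. The attacker rounds each $y$ to the grid. A generator must have slope $-1$ wherever it does the same. Being bounded, it must then climb back, with slope at most $L$. It therefore succeeds on a fraction $L/(L+1)$ of the interval. Working coordinatewise in $m$ dimensions gives $(1+1/L)^{-m}$.

Part (a) shows that no generator beats this fraction on a large cube. It also shows that, at large budgets, no distribution or network is harder to attack. The additional $1$ arises because the attacker sees $x$, whereas the generator sees only $y$.

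For fixed $K>1$, part (b) shows that $\Gamma$ stays bounded exactly when $L=\Omega(m)$, and tends to $2$ when $L/m\to\infty$. None of the bounds depends on the conditioning of $A$. The exponential gap also does not require a steep reconstruction network: a factor $e^{m/(2L+2)}$ already occurs with $\operatorname{Lip}(f)\le5\sqrt{\rho(f,\epsilon)}/\epsilon$ (Appendix A.1).

One might hope that training avoids the networks responsible for the gap. In fact, the objective can force them.

**Theorem 2.** *Let $L\ge1$ and $K>1$. For every distribution, every trained network satisfies*
$$\rho(f,\epsilon)\le1.05\,(1+1/\lambda)\,\Gamma(L,K)\,\rho^*(K\epsilon).$$
*If $(1+1/L)^m\ge256\lambda$, there is a distribution with $\rho^*(K\epsilon)>0$ for which trained networks exist and all of them satisfy*
$$\rho(f,\epsilon)\ge\frac{(1+1/L)^m}{65\lambda}\,\rho^*(K\epsilon).$$

*Proof.* See Appendix A.4.

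In Theorem 2, a robust network exists and training misses it. The generator loss can also be tiny when no robust network exists. In that case, no post-processing of $f$ can close the gap.

**Theorem 3.** *For $1<K<2$ there is $c=c(K)>0$ with the following property. For every $m\ge1/c$ and $L\ge1$, some distribution has $\rho^*(\epsilon)>0$ and*
$$\rho^*(\epsilon)\ge c\,e^{cm/L}\,\inf_f\rho_L(f,K\epsilon).$$

*Proof.* See Appendix A.5.

By Theorem 1(b), the order $m/L$ of this exponent is optimal.

The obstruction comes from requiring one map to attack the whole distribution. Refitting on sub-batches weakens that requirement, which gives a justification for the splitting step of Raj et al.

**Theorem 4.** *Let $L\ge1$ and $K>1$. Then $\Gamma_b(L,K)\le2b^{32X}$ in every dimension. Conversely, if an integer $1\le k\le m$ satisfies $b\ge(100KL\sqrt k)^k$, then $\Gamma_b(L,K)\ge\frac12e^{k/(12L)}$.*

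*Proof.* See Appendix A.6.

Thus, for fixed $K>1$ and large $b$, a Lipschitz constant of order $\min(m,\log b)$ suffices for a bounded gap. Order $\min(m,\log b/\log\log b)$ is necessary.

## 4 Numerical Illustration

The table evaluates $1+(1+1/L)^m$ at the two measurement counts used by Raj et al. These are worst-case factors, not measurements on their datasets.

| | $L=1$ | $L=10$ | $L=100$ | $L=1000$ |
|---|---|---|---|---|
| $m=100$ | $1.3\times10^{30}$ | $1.4\times10^{4}$ | $3.7$ | $2.1$ |
| $m=1000$ | $1.1\times10^{301}$ | $2.5\times10^{41}$ | $2.1\times10^{4}$ | $3.7$ |

## 5 Conclusions

With a budget that is a fixed multiple $K>1$ of the attacker's, a single generator controls the worst-case error up to a constant precisely when its Lipschitz constant may grow with the number of measurements. At large budgets the price of smoothness is exactly $1+(1+1/L)^m$, and training can incur it up to a factor depending only on $\lambda$. Refitting on small sub-batches removes the dependence on dimension.

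We have not determined the exact value of $\Gamma$ at finite $K$, whether Theorem 3 extends to $K\ge2$, or whether the $\log\log b$ gap can be closed.

## A Appendix

Rescaling $x$ and $f$ lets us take $\epsilon=1$. For $L\ge1$, put
$$\tau=\frac1{L+1},\qquad p=(1-\tau)^m=(1+1/L)^{-m}.$$

We use Kirszbraun's (1934) theorem: an $L$-Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has an $L$-Lipschitz extension to all of $\mathbb R^m$. If the original map is bounded by $r$, projecting the extension onto the ball of radius $r$ gives an extension in $\mathcal G(L,r)$.

### A.1 Lower bounds in Theorem 1

**Scalar examples.** Fix a unit vector $v\in\ker A$. Given a bounded random pair $(y,u)\in\mathbb R^m\times\mathbb R$ and a continuous real function $\varphi$, set
$$x=A^+y+Muv,\qquad f(z)=A^+z+M\varphi(z)v .$$
Then $Ax=y$ and
$$\|f(y+\delta)-x\|^2=\|A^+\delta\|^2+M^2(\varphi(y+\delta)-u)^2 .$$
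After division by $M^2$, the first term vanishes uniformly over $\|\delta\|\le K$ as $M\to\infty$. Conversely, an arbitrary $f$ has loss at least $M^2(\varphi(y+\delta)-u)^2$, with $\varphi=\langle f,v\rangle/M$. We therefore describe examples by $(y,u)$ and measure their losses in units of $M^2$.

**Hitting a finite set.** Let $Z$ be finite, with distinct points at least $d_0$ apart, and let $0<\sigma<d_0/2$. Say that $G\in\mathcal G(L,K)$ *hits* at $y$ if $y+G(y)$ is within $\sigma$ of a point $Q(y)\in Z$. The map $y\mapsto y+G(y)$ is $(L+1)$-Lipschitz. Hence, on the set of hits,
$$\operatorname{Lip}(Q)\le\frac{L+1}{1-2\sigma/d_0},\qquad\|Q(y)-y\|\le K+\sigma. \tag{2}$$

Suppose that $Z$ is a disjoint union $Z_+\cup Z_-$, and that every possible $y$ is within distance $1$ of both parts. If every generator hits with probability at most $\pi>0$, then
$$\Gamma(L,K)\ge1+1/\pi. \tag{3}$$
To see this, let $u$ be a random sign independent of $y$. Choose $\varphi$ equal to $\pm1/\pi$ on $Z_\pm$, bounded by $1/\pi$ in absolute value, and supported within distance $\sigma$ of $Z$. The attacker obtains loss $(1+1/\pi)^2$. A generator obtains $1+\mathbb E\varphi(y+G(y))^2\le1+1/\pi$.

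**Lemma 1.** *Let $E\subset[0,S]^m$ be Borel. Suppose $Q:E\to\mathbb R^m$ takes finitely many values, is $\Lambda$-Lipschitz with $\Lambda>1$, and satisfies $\|Q(y)-y\|\le r$. Then*
$$\frac{\operatorname{vol}E}{S^m}\le\Big(1-\frac1\Lambda+\frac{2r}{\Lambda S}\Big)^m .$$

*Proof.* For $0<t<1/\Lambda$, the map $y\mapsto y-tQ(y)$ is injective. It is a translation on each level set of $Q$, so it preserves volume. Since
$$y-tQ(y)=(1-t)y-t(Q(y)-y),$$
its image lies in a cube of side $(1-t)S+2tr$. Let $t\uparrow1/\Lambda$. ∎

**Part (a).** Take $y$ uniform on $[0,S]^m$ and any finite $Z_\pm$ as above.

If $L\ge1$, then (2) and Lemma 1 bound the hitting probability by $p+o(1)$, uniformly in $G$, as first $\sigma\to0$ and then $S\to\infty$. By (3), $\Gamma\ge1+1/p$ for every $K$.

If $L<1$, the preimage of a ball of radius $\sigma$ under $y\mapsto y+G(y)$ has diameter at most $2\sigma/(1-L)$. The hitting probability tends uniformly to zero with $\sigma$, so $\Gamma=\infty$.

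For the remark on $\operatorname{Lip}(f)$, take $u=0$, a maximal $1$-separated subset $Z$ of the cube, and $\varphi=(1-4\operatorname{dist}(\cdot,Z))_+$. The attacker obtains loss $1$, and Lemma 1 applies with $\Lambda=2L+2$. For large $S$ and $M$, the ratio exceeds $e^{m/\Lambda}$ and $\operatorname{Lip}(f)\le5M$.

**Part (b).** Let $y$ be uniform on the sphere of radius
$$R=\frac{K^2-1+\tau}{1-\tau}.$$
Choose $Z_\pm$ as sufficiently fine nets of the concentric sphere of radius $R'\in(R,R+1)$. Note that $\tau(R+1)<R$. Fix $0<t<\tau$, and take $\sigma$ so small that (2) gives $t\operatorname{Lip}(Q)<1$.

Let $E$ be the set of hits. On the cone $\{sy:y\in E,\ 0<s\le1\}$, define $T(sy)=s(y-tQ(y))$. This map is injective because, for distinct points of the cone,
$$\begin{aligned}
\|sy-s'y'\|^2&=(s-s')^2R^2+ss'\|y-y'\|^2\\
&>t^2\big[(s-s')^2R'^2+ss'\|Q(y)-Q(y')\|^2\big]\\
&=t^2\|sQ(y)-s'Q(y')\|^2 .
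\end{aligned}$$
Over the level set $Q=z$ it equals $\xi\mapsto\xi-t\|\xi\|z/R$, whose Jacobian is at least $1-tR'/R$. Also,
$$\|y-tQ(y)\|^2\le(1-t)R^2-t(1-t)R'^2+t(K+\sigma)^2=:\beta^2R^2 .$$
The image of $T$ thus lies in the ball of radius $\beta R$. Comparing volumes gives
$$\mathbb P(E)\le\frac{\beta^m}{1-tR'/R}.$$

Let $\sigma\to0$, $t\uparrow\tau$ and $R'\uparrow R+1$. Substituting the value of $R$,
$$\beta^2\to\beta_0^2=(1-\tau)^2\frac{K^2-1}{K^2-1+\tau},\qquad 1-\frac{tR'}R\to\frac{\beta_0^2}{1-\tau}\ge\beta_0^2 .$$
By (3), $\Gamma\ge1+\beta_0^{-(m-2)}$. The claim follows from
$$\beta_0^{-2}=\Big(1+\frac1L\Big)\Big(1+\frac1L+\frac1{L(K^2-1)}\Big)\ge1+\frac1L\Big(2+\frac1{K^2-1}\Big)\ge1+\frac X2 .\qquad∎$$

### A.2 Upper bound in Theorem 1(b)

For a nonempty locally finite $Z\subset\mathbb R^m$, let $d(w)=\operatorname{dist}(w,Z)$, and let $\Pi(w)$ be a Borel choice of nearest point. For $0<t<1$, define
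$$\Psi_t(w)=(1-t)w+t\Pi(w).$$
This map shrinks each Voronoi cell toward its site. In particular, $\Pi(w)$ is also a nearest point of $Z$ to $\Psi_t(w)$.

**Lemma 2.** *The map $\Psi_t$ is injective, multiplies volumes by $(1-t)^m$, and satisfies*
$$\|\Psi_t(w)-\Psi_t(w')\|\ge t\|\Pi(w)-\Pi(w')\| .$$
*If $L\ge1$, the map $\Psi_\tau(w)\mapsto\Pi(w)-\Psi_\tau(w)$ is $L$-Lipschitz.*

*Proof.* Put $a=w-w'$ and $c=\Pi(w)-\Pi(w')$. Adding the two nearest-point inequalities gives $\langle a,c\rangle\ge0$. Hence
$$\|(1-t)a+tc\|^2\ge(1-t)^2\|a\|^2+t^2\|c\|^2 .$$
This proves injectivity and the distance bound. The volume statement follows because $\Psi_t$ is a homothety on each cell. Finally, $1-\tau=L\tau$ and $L\ge1$ give
$$(1-\tau)^2\|c-a\|^2\le(1-\tau)^2(\|a\|^2+\|c\|^2)\le L^2\|(1-\tau)a+\tau c\|^2.\qquad∎$$

**Lemma 3.** *Let $L\ge1$. Let $U$ be a countable union of Borel sets with diameters at most $K-1$ and mutual distances at least $2K/L$. Then*
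$$\mathbb E[\Delta(x,1);\,y\in U]\le2\rho_L(f,K).$$

*Proof.* Discard the sets of probability zero. For each remaining set $C$, let $\bar x_C=\mathbb E[x\mid y\in C]$, and let $C^+$ be its closed $1$-neighborhood. Choose $z_C\in C^+$ maximizing $\|f(z)-\bar x_C\|$, and put $G(y)=z_C-y$ on $C$.

This map is bounded by $K$. It is $1$-Lipschitz within each set and $L$-Lipschitz between sets, so it extends to a member of $\mathcal G(L,K)$. For $y\in C$,
$$\Delta(x,1)\le2\|x-\bar x_C\|^2+2\|f(z_C)-\bar x_C\|^2 .$$
The conditional mean of the right side is $2\,\mathbb E[\|f(z_C)-x\|^2\mid y\in C]$. Sum over $C$. ∎

Now put $r=(K-1)/2$, $s=2K/L$ and $t=s/(r+s)$. Lift a maximal $(r+s)$-separated subset of a large flat torus to a periodic set $Z$. Then $d\le r+s$ everywhere.

By Lemma 2, the shrunken cells have diameter at most $2r$ and mutual distance at least $s$. Their union has density $(1-t)^m=(1+4X)^{-m}$. A uniformly random translate of this union contains each fixed point with that probability. Averaging Lemma 3 over the translation proves $\Gamma\le2(1+4X)^m$. ∎

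### A.3 Upper bound in Theorem 1(a)

Monotonicity in $K$ is immediate. Lemma 2 gives a generator that reaches $Z$ on a fraction $p$ of the volume, but the data could avoid this region. The next lemma turns the volume fraction into a guarantee at every point near $Z$.

**Lemma 4.** *For $L\ge1$ and $\eta>0$, there is a bounded random vector $\zeta$ with the following properties.*

1. *If $\|e\|\le1$, the laws of $\zeta$ and $\zeta+e$ are within $\eta$ in total variation.*
2. *For every nonempty locally finite $Z$ and every $y$ with $d(y)\le1$,*
$$\mathbb P\big(y+\zeta\in\Psi_\tau(\mathbb R^m)\big)\ge p-\eta .$$

*Proof.* Give $\zeta$ the density $\|q\|^{-m}/(\omega T)$ on $a\le\|q\|\le ae^T$, where $a\ge1$ and $\omega$ is the area of the unit sphere. Translate so that $y=0$.

On the annulus $W=\{3a\le\|w\|\le ae^T/2\}$, we have $d(w)\le\|w\|+1\le\frac43\|w\|$. As $\tau\le\frac12$, it follows that $\|\Psi_\tau(w)-w\|\le\frac23\|w\|$. So $\Psi_\tau(W)$ lies in the support of $\zeta$. With $T'=T-\log6>0$, Lemma 2 gives
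$$\mathbb P\big(\zeta\in\Psi_\tau(\mathbb R^m)\big)\ge\frac p{\omega T}\int_W\|\Psi_\tau(w)\|^{-m}\,dw
=p\,\frac{T'}T\,\mathbb E\Big(\frac{\|\Psi_\tau(w)\|^2}{\|w\|^2}\Big)^{-m/2}. \tag{4}$$
In the last expression, $w=e^s\theta$, with $\theta$ a uniform direction and $s$ uniform on an interval of length $T'$.

Along a ray, put $\psi(s)=d(w)^2/\|w\|^2\in[0,16/9]$. This function is absolutely continuous, and $\nabla d^2=2(w-\Pi(w))$ almost everywhere. Consequently, almost everywhere,
$$\psi'+2\psi=\frac{2\langle w,w-\Pi(w)\rangle}{\|w\|^2},\qquad
\frac{\|\Psi_\tau(w)\|^2}{\|w\|^2}=1-\tau\psi'-(2\tau-\tau^2)\psi\le1-\tau\psi' .$$
The average of $1-\tau\psi'$ over $s$ is at most $1+1/T'$. By Jensen's inequality, (4) is at least
$$p\,(T'/T)(1+1/T')^{-m/2}.$$
Choose $T$ large to obtain property 2 for every $a\ge1$. Then choose $a$ large. Property 1 follows by scaling and the continuity of translation in $L^1$. ∎

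Fix $0<\eta<p$. Below, constants in $O(\cdot)$ depend only on $m$ and $L$. We show that $\Gamma\le(1+1/p)(1+O(\eta))$ for a value of $K$ depending only on $m,L,\eta$.

The case $\rho_L(f,K)=\infty$ is trivial, and part (b) covers the value zero. The argument uses only the joint law of $(x,y)$, so we may rescale $x$ and $f$, leaving $y$ fixed, to make $\rho_L(f,K)=1$. Part (b), with budget ratio $2$, gives
$$\rho(f,K/2)\le B:=2(1+8/L)^m. \tag{5}$$

**Step 1: nested grids.** Take $\zeta$ from Lemma 4, independent of the data, with $\|\zeta\|\le D$. Let $J=\lceil9B/\eta^4\rceil$. For a large integer $N$, let $\mathcal P_0,\dots,\mathcal P_J$ be nested grids of half-open cubes, where $\mathcal P_j$ has side $N^j$. Put
$$r_j=\sqrt m\,N^j+1,\qquad K=2(D+2)r_J .$$

Call $y$ *interior* if, for every $j<J$, its $\mathcal P_{j+1}$-cube contains the ball of radius $(2D+3)r_j$ around $y$. Under a common uniformly random translation of the grids, a fixed point fails to be interior with probability at most
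$$2mJ(2D+3)(\sqrt m+1)/N .$$
Choose $N$ to make this at most $\eta$. We can then fix a translation for which the event $I=\{y\text{ is interior}\}$ satisfies
$$\mathbb E[\Delta(x,1);I]\ge(1-\eta)\rho(f,1). \tag{6}$$

**Step 2: choosing a scale.** Let $C_j$ be the $\mathcal P_j$-cube containing $y$. Let $\bar x_j$ be the conditional mean of $x$ on that cube, taken to be zero on null cubes. Define
$$h_j=\max_{z\in C_j^+}\|f(z)-\bar x_j\|,\qquad g_j=\max_{z\in C_j^+}\|f(z)-\bar x_{j+1}\| .$$
Write $|V|=(\mathbb E\|V\|^2)^{1/2}$, and put $s_j=|x-\bar x_j|$ and $e_j=|\bar x_j-\bar x_{j+1}|$.

Moving each cube to the maximizer defining $h_j$ is an attack of radius at most $r_j$. Hence (5) and orthogonality of conditional expectations give
$$s_j^2+|h_j|^2\le B,\qquad e_j^2=s_{j+1}^2-s_j^2 .$$
Also $g_j\le h_{j+1}$ and $|h_j|\le|g_j|+e_j$. Therefore
$$\sum_{j<J}\big(|h_{j+1}|-|g_j|+e_j\big)\le|h_J|+2\sum_{j<J}e_j\le3\sqrt{JB}.$$
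By the choice of $J$, some $j<J$ satisfies
$$|h_{j+1}|-|g_j|\le\eta^2,\qquad e_j\le\eta^2. \tag{7}$$

Fix this $j$. Call a $\mathcal P_j$-cube *good* if $g_j\ge(1-\eta)h_{j+1}$ on it. On every other cube, $h_{j+1}^2-g_j^2\ge\eta h_{j+1}^2$. Thus (7) implies
$$\mathbb E[h_{j+1}^2;\,C_j\text{ is not good}]\le2\sqrt B\,\eta. \tag{8}$$

**Step 3: the generator.** Form $Z$ by taking, for each good cube, one maximizer in the definition of $g_j$. This set is locally finite.

The neighborhood $C_{j+1}^+$ is the union of the neighborhoods of its subcubes. So every $\mathcal P_{j+1}$-cube contains a good cube, and $d\le r_J$ everywhere. Extend the $L$-Lipschitz map of Lemma 2 to $H\in\mathcal G(L,r_J)$, and put $F(q)=q+H(q)$. For $q\in\Psi_\tau(\mathbb R^m)$, the point $F(q)$ is a nearest point of $Z$ to $q$.

For each value of $\zeta$, the map $y\mapsto F(y+r_j\zeta)-y$ belongs to $\mathcal G(L,K)$. Its loss is therefore at most $1$.

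Let $y_0$ be the center of $C_j$, and put $z_0=F(y_0+r_j\zeta)$. Given the data, the laws of $z_0$ and $F(y+r_j\zeta)$ are within $\eta$ in total variation. Both are supported within distance $K/2$ of $y$. By (5), and because $z_0$ depends only on $C_j$ and $\zeta$,
$$s_j^2+|f(z_0)-\bar x_j|^2=\mathbb E\|f(z_0)-x\|^2\le1+\eta B. \tag{9}$$

**Step 4: its loss.** Suppose that $y$ is interior and $C_j$ is good. Then $d(y_0)\le r_j$. By Lemma 4, rescaled by $r_j$, the point $z_0$ is a nearest point of $Z$ to $y_0+r_j\zeta$ with probability at least $p-\eta$.

On that event, $\|z_0-y\|\le(2D+2)r_j$. The good cube that supplied $z_0$ is within distance $1$ of $z_0$. It therefore meets $C_{j+1}$, and so lies inside it. Hence
$$\|f(z_0)-\bar x_{j+1}\|\ge(1-\eta)h_{j+1}.$$
Put $\bar h^2=\mathbb E[h_{j+1}^2;I]\le B$. Using (8),
$$|f(z_0)-\bar x_{j+1}|^2\ge(p-\eta)(1-\eta)^2(\bar h^2-2\sqrt B\,\eta)\ge p\bar h^2-O(\eta).$$
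Together with (7) and (9), this yields
$$s_{j+1}^2+p\bar h^2\le1+O(\eta).$$

Finally, $\Delta(x,1)^{1/2}\le\|x-\bar x_{j+1}\|+h_{j+1}$. By (6), the triangle inequality and Cauchy–Schwarz,
$$(1-\eta)\rho(f,1)\le(s_{j+1}+\bar h)^2\le\Big(1+\frac1p\Big)(s_{j+1}^2+p\bar h^2)\le\Big(1+\frac1p\Big)(1+O(\eta)).$$
Letting $\eta\to0$ completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

A trained network satisfies
$$\lambda\rho_L(f,K)\le1.05\inf\mathcal J\le1.05(1+\lambda)\rho^*(K).$$
The upper bound follows from (1).

For the lower bound, put $\alpha=16\lambda p\le1/16$. Tile $[0,S]^m$ by equal cubes of diameter $1$, and let $Z$ be their centers. Use the following scalar example:

- With probability $1-\alpha$, take $u=0$ and $y$ uniform on $[0,S]^m$.
- With probability $\alpha$, take $u=1$ and $y$ uniform on $Z$.

Terms $o(1)$ can be made arbitrarily small by choosing $S$ large, then $\sigma$ small, then $M$ large.

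Consider a constant generator drawn uniformly from a tile centered at zero. After this perturbation, both classes have density $S^{-m}$ on $[1,S-1]^m$. Hence every network satisfies
$$\rho_L(f,K)\ge\alpha(1-\alpha)-o(1). \tag{10}$$
In particular, $\rho^*(K)>0$ and $\inf\mathcal J>0$, so trained networks exist.

For comparison, take $\varphi$ with values in $[\alpha,1]$, equal to $1$ on $Z$ and to $\alpha$ outside the $\sigma$-neighborhood of $Z$. Its clean loss is at most $\alpha^2+o(1)$. By (2) and Lemma 1, its generator loss is at most $\alpha(1-\alpha)+p+o(1)$. Since $\alpha^2+\lambda p\le\alpha/8$,
$$\inf\mathcal J\le\lambda\alpha(1-\alpha)+\alpha/8+o(1)\le(1+\lambda)\alpha .$$
Combining this with (10), every trained network has clean loss at most $\alpha/8+\alpha/20+o(1)<\alpha/4$.

For such a network, put $\varphi=\langle f,v\rangle/M$. The average of $(1-\varphi)^2$ over $Z$ is at most $1/4$, so the average of $\varphi^2$ is at least $1/4$. Moving each point with $u=0$ to the center of its tile gives $\rho(f,1)\ge(1-\alpha)/4$.

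On the other hand, the constant $\varphi=\alpha$ shows that $\rho^*(K)\le\alpha(1-\alpha)+o(1)$. The ratio is at least $(1-o(1))/(64\lambda p)$. ∎

### A.5 Proof of Theorem 3

Put $\gamma=(2-K)/3$. Write $\mathbb R^m=\mathbb R^k\times\mathbb R^{m-k}$, where $k=\lfloor c_0m\rfloor\ge1$ and $c_0>0$ is small depending on $\gamma$. Let $Z$ be a maximal $\gamma$-separated subset of $[0,S]^k$.

Each $z\in Z$ has at most $(21/\gamma)^k$ neighbors within distance $10$. On the unit sphere of $\mathbb R^{m-k}$, a cap $\{\xi:\langle\xi,\xi'\rangle>\theta\}$ has normalized measure at most $e^{-(m-k)\theta^2/2}$ (Ball, 1997, Lemma 2.2). For small $c_0$, we can therefore choose unit vectors $\xi_z$ greedily so that
$$\langle\xi_z,\xi_{z'}\rangle\le\gamma^2/32\qquad\text{whenever }0<\|z-z'\|\le10 .$$
Put $a_z=(z,(2-\gamma)\xi_z)$.

Let $w$ be uniform on $[0,S]^k$, and let $u$ be an independent fair bit. Set $y=(w,0)$ if $u=0$, and $y=a_{\Pi(w)}$ if $u=1$. For each $w$, these two points are at most $2$ apart. The attacker can move both to their midpoint, so $\rho^*(1)\ge1/4$.

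Choose $\varphi$ with values in $[0,1]$, equal to $1$ within distance $K$ of $\{a_z\}$ and to $0$ beyond distance $K+\gamma$. No generator causes scalar loss when $u=1$.

Let $G_2(w)$ be the second component of $G(w,0)$. Since $2-\gamma=K+2\gamma$, scalar loss when $u=0$ requires $w$ to lie in one of the sets
$$E_z=\{w\in[0,S]^k:\ \|w-z\|\le4,\ \langle G_2(w),\xi_z\rangle\ge\gamma\}.$$
Dilate $E_z$ about $z$ by the factor $1+\gamma/(8L)$ to obtain $E_z'\subset[-1,S+1]^k$. Each point moves by at most $\gamma/(2L)$. On $E_z'$ we therefore have $\|w-z\|\le5$ and $\langle G_2(w),\xi_z\rangle\ge\gamma/2$.

If a point belongs to $N$ of the dilated sets, summing over those sets and using $\|G_2\|\le2$ gives
$$N\gamma/2\le2\Big\|\sum\xi_z\Big\|\le2\sqrt{N+N^2\gamma^2/32}.$$
Thus $N\le32/\gamma^2$. The scalar generator loss is consequently at most
$$S^{-k}\sum_z\operatorname{vol}E_z\le\frac{32}{\gamma^2}\Big(1+\frac2S\Big)^k\Big(1+\frac\gamma{8L}\Big)^{-k}.$$
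Taking $S$ and $M$ large proves the theorem. ∎

### A.6 Proof of Theorem 4

**Upper bound.** We use the following consequence of Mendel and Naor (2007, Lemma 3.1). For a metric space with at most $b$ points and $0<t\le D/8$, there is a random partition into sets of diameter at most $D$ such that, for each point, its closed $t$-ball lies in its own part with probability at least $b^{-16t/D}$. Call the point *padded* when this happens.

If $X\le1/16$, condition on the sample and apply this to its measurements, with $D=K-1$ and $t=2K/L$. Padded points in different parts are more than $t$ apart. Apply Lemma 3 to the empirical distribution, using the padded points of each part as its sets. Averaging over the partition and the sample gives $\Gamma_b\le2b^{32X}$.

If $X>1/16$, use the constant generator equal to the worst perturbation of the first sample. It gives $\Gamma_b\le b\le b^{32X}$.

**Lower bound.** Work in a $k$-dimensional coordinate subspace. Tile a cube of side $S\ge8K$ by
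$$N=\lceil48KL\sqrt k\rceil^k$$
equal cubes of diameter $1/(6L)$. Let $y$ be uniform on their centers, and put $u=0$. Let $Z$ be a maximal $1$-separated subset of the large cube, and take $\varphi=(1-6\operatorname{dist}(\cdot,Z))_+$. The attacker obtains loss $1$.

By (2) with $\sigma=1/6$, the map $Q$ is $3L$-Lipschitz on the centers where a generator hits. Extend it as a constant on each corresponding tile. Points with distinct targets $z,z'$ are then at distance at least
$$\frac{\|z-z'\|}{3L}-\frac1{6L}\ge\frac{\|z-z'\|}{6L}.$$
Lemma 1 applies in dimension $k$ with $\Lambda=6L$ and $r=2K$. So every generator hits at most a fraction $(1-\frac1{12L})^k\le e^{-k/(12L)}$ of the centers.

By Cauchy–Schwarz, the expected total variation distance between the empirical and uniform distributions is at most $\frac12\sqrt{N/b}$. The hypothesis gives $b\ge2^kN$, so this is at most $\frac12e^{-k/(12L)}$. The expected scalar loss of the refitted generator is thus at most $\frac32e^{-k/(12L)}$. Taking $M$ large proves the claim. ∎

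## References

- Antun, V., Renna, F., Poon, C., Adcock, B., and Hansen, A. C. On instabilities of deep learning in image reconstruction and the potential costs of AI. *PNAS* 117, 2020.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Bose, A. J., Gidel, G., Berard, H., Cianflone, A., Vincent, P., Lacoste-Julien, S., and Hamilton, W. L. Adversarial example games. *NeurIPS*, 2020.
- Haldar, R., and Song, Q. On neural network approximation of ideal adversarial attack and convergence of adversarial training. arXiv:2307.16099, 2023.
- Kirszbraun, M. D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
- Lee, J. R., and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
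- Mendel, M., and Naor, A. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9, 2007.
- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- Mummadi, C. K., Brox, T., and Metzen, J. H. Defending against universal perturbations with shared adversarial training. *ICCV*, 2019.
- Raj, A., Bresler, Y., and Li, B. Improving robustness of deep-learning-based image reconstruction. *ICML*, 2020. arXiv:2002.11821.
- Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- Sinha, A., Namkoong, H., and Duchi, J. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- Tanielian, U., Issenhuth, T., Dohmatob, E., and Mary, J. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.
- Wang, H., and Yu, C.-N. A direct approach to robust deep learning using adversarial networks. *ICLR*, 2019.
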